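# High-Accuracy Sampling from the Mean-Field Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary distribution of a mean-field Langevin dynamics has a potential that depends on the distribution itself. It is usually sampled through a finite particle system, and the known query bounds in high dimension are polynomial in the inverse accuracy $1/\varepsilon$. We give a sampler whose expected cost is polylogarithmic in $1/\varepsilon$ and polynomial in the dimension and the condition number. It applies to strongly convex pairwise models with interactions of any strength, and to mean-field two-layer networks with the squared or logistic loss. The method, branching fictitious play, uses one coarse particle system as a snapshot. Around this snapshot it builds a signed particle measure whose mean follows the infinite-particle iteration exactly. We also show that the usual smoothness assumptions on the loss do not suffice for high accuracy: for a squared hinge loss, every algorithm needs $\tilde\Omega(1/\varepsilon)$ queries.

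## 1 Introduction

Many learning problems ask for the probability measure that minimizes an energy plus an entropy term. The main example is the noisy training of wide two-layer networks [20, 22, 12]. Models with pairwise interactions form a second family [7, 18]. The minimizer $\pi$ is the stationary law of a mean-field Langevin dynamics, and the basic algorithmic task is to sample from it.

The standard approach replaces $\pi$ by a marginal of an $n$-particle system and controls the difference by propagation of chaos [18, 17, 11]. Kook, Zhang, Chewi, Erdogdu and Li [16] combined this approach with modern log-concave samplers, and theirs is the work closest to ours. For pairwise models they need about $\sqrt d/\varepsilon$ particles when the interaction is weak, and about $d/\varepsilon^2$ under strong convexity alone. Even for Gaussians, the marginal is at distance of order $1/n$ from $\pi$ (Appendix D), so a better sampler for the particle system does not remove the need for $1/\varepsilon$ particles. Variance-reduced gradients [25], dual methods [24, 23] and virtual particles [26] also have total costs polynomial in $1/\varepsilon$. Extrapolation in $n$ [8] and randomized debiasing [3] reduce the bias of estimated expectations, but they do not produce samples.

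For an explicitly given potential, the cost of sampling is polylogarithmic in $1/\varepsilon$ [2, 13]. Chen, Chewi, Daskalakis and Rakhlin [9] recently showed that light-tailed stochastic gradients are enough for this. Their result does not apply directly to $\pi$, because the natural stochastic gradient of its potential requires a sample from $\pi$. Unrolling this circularity gives a recursion of depth $\log(1/\varepsilon)$ with several calls per level, whose size is again at least polynomial in $1/\varepsilon$. To our knowledge, it has remained open whether high-accuracy mean-field sampling is possible at a cost polynomial in the dimension.

In this paper we show that it is. Our algorithm, branching fictitious play (BFP), uses $\tilde O(d^3)$ queries for strongly convex pairwise models and $\tilde O(\sqrt d)$ passes over the data for two-layer networks with an analytic loss. Here $\tilde O$ hides powers of the condition number and of logarithms, including $\log(1/\varepsilon)$. The pairwise result needs no smallness of the interaction and no derivatives beyond the second. We complement these bounds with a lower bound of $\tilde\Omega(1/\varepsilon)$ for a convex loss with a Lipschitz derivative.

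BFP combines three known devices: a snapshot, as in SVRG [15]; random truncation of a power series [6, 5]; and branching representations of nonlinear equations [19, 14]. The new point is how they fit together. Near a snapshot, the strong part of the interaction is linear and needs no independent copies. The nonlinear part is so small that branching about once per run suffices.

## 2 Preliminaries

### 2.1 The mean-field stationary distribution

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment, and write $\mu f=\int f\,d\mu$. Given an energy $F$ on $\mathcal P_2$, let $U_\mu$ be its first variation at $\mu$, and let $\nu_\mu\propto e^{-U_\mu}$. The minimizer $\pi$ of $F(\mu)+\int\mu\log\mu$ solves
$$\pi=\nu_\pi .$$
In both models below the minimizer exists and is unique [7, 22, 12].

A measure $\nu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(\mu\|\nu)\le\frac1{2\alpha}\int|\nabla\log\frac{d\mu}{d\nu}|^2d\mu$ for all $\mu$.

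We will expand the potential around a measure $m$:
$$U_\mu-U_m=\sum_{k\ge1}D_k^m(\mu-m,\dots,\mu-m).\tag{1}$$
Here $D_k^m$ is a $k$-linear map from signed measures of total mass zero to functions. Potentials are identified when they differ by a constant.

### 2.2 Pairwise interactions

In the *pairwise model*,
$$F(\mu)=\int V\,d\mu+\frac12\iint W(x-y)\,\mu(dx)\mu(dy),\qquad U_\mu=V+W*\mu .$$
The functions $V$ and $W$ are $C^2$, $W$ is even, and $\nabla V(0)=0$. For some $\alpha>0$ and $a\ge0$,
$$\|\nabla^2V\|_{\rm op},\ \|\nabla^2W\|_{\rm op}\le\beta,\qquad \nabla^2V\succeq(\alpha+a)I,\qquad\nabla^2W\succeq-aI .$$
In particular, every smooth convex even $W$ is allowed. A query returns the value and gradient of $V$ or $W$ at one point. Expansion (1) holds with $D_1^m\sigma=W*\sigma$ and $D^m_k=0$ for $k\ge2$.

### 2.3 Two-layer networks

In the *network model*, $h_i(x)$ is the output of a neuron with parameter $x$ on the $i$-th of $N$ data points, and
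$$F(\mu)=\frac1N\sum_{i=1}^N\ell_i(\mu h_i)+\frac\lambda2\int|x|^2d\mu,\qquad U_\mu=\frac\lambda2|\cdot|^2+\frac1N\sum_{i=1}^N\ell_i'(\mu h_i)\,h_i .$$
For some $\beta\ge1$ and $\alpha\in(0,1]$ we require the following.

- The neurons satisfy $|h_i|\le1$, $|\nabla h_i|\le\beta$ and $\|\nabla^2h_i\|_{\rm op}\le\beta$, and $1/\beta\le\lambda\le\beta$.
- The losses are known and convex. On $[-1,1]$ they satisfy $|\ell_i'|\le\beta$ and $|\ell_i^{(k+1)}|\le k!\,\beta^k$ for all $k\ge1$.
- Every $\nu_\mu$ satisfies $\mathrm{LSI}(\alpha)$.

The second condition holds for the squared loss and, by Cauchy's estimate, for the logistic loss. The third is the usual one [22, 12], and it always holds for some $\alpha$ by the Holley–Stroock lemma. A query is one pass over the data: it returns $(h_i(x),\nabla h_i(x))_{i\le N}$ at one point $x$. The maps in (1) are
$$D_k^m(\sigma_1,\dots,\sigma_k)=\frac1N\sum_{i=1}^N\frac{\ell_i^{(k+1)}(mh_i)}{k!}\,(\sigma_1h_i)\cdots(\sigma_kh_i)\;h_i .\tag{2}$$

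### 2.4 Entropic fictitious play

Entropic fictitious play [10, 23] is the iteration $\mu_{t+1}=\mu_t+s_t(\nu_{\mu_t}-\mu_t)$ with step sizes $s_t$. Near a stable fixed point it converges geometrically. In practice $\mu_t$ is replaced by an empirical measure. This creates a bias, since $\mu\mapsto\nu_\mu$ is nonlinear.

## 3 Branching Fictitious Play

BFP has a step size $\eta$, a horizon $T$, a batch size $b$ and a confidence parameter $p$. Their values are given in Section 4.

### 3.1 The snapshot

We first compute a finitely supported probability measure $m$ that approximates $\pi$ coarsely. In the pairwise model, $m$ is the empirical measure of one draw from the $n$-particle Gibbs measure. In the network model, it comes from ordinary fictitious play with particles. The snapshot is then frozen, and all later particles are independent draws from the explicit distribution $\nu=\nu_m$.

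Relative to the snapshot, we write fictitious play as
$$\mu_0=m,\qquad \mu_{t+1}=\mu_t+\eta\int e^{\nu u_t-u_t(y)}\,(\delta_y-\mu_t)\,\nu(dy),\qquad u_t=U_{\mu_t}-U_m .\tag{3}$$
This is the iteration of Section 2.4 with $s_t=\eta Z_t$, where $Z_t=\int e^{\nu u_t-u_t}d\nu$. Absorbing $Z_t$ into the step size avoids a division by an unknown constant.

### 3.2 An unbiased particle iteration

Algorithm 1 produces a signed measure $\hat\mu_t$ with mean $\mu_t$. It expands both the exponential in (3) and the potential in (1). Terms of degree at most one use the current iterate. A term of degree $k\ge2$ is included with small probability $q_k$ and is evaluated on $k$ independent copies, each generated from scratch. We take
$$q_k=\frac{2^{-k}}{8T}\quad(k\ge2),\qquad q_1=0,\qquad q_0=1-\sum_{k\ge2}q_k .$$

> **Algorithm 1: the BFP iteration.** Every call uses fresh randomness.
>
> **Field**$(t,\hat\mu)$
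> 1. Draw $k\sim q$. If $k=0$, return $D_1^m(\hat\mu-m)$.
> 2. Otherwise set $\hat\mu^i=\mathrm{Measure}(t)$ for $i=1,\dots,k$, and return $D_1^m(\hat\mu-m)+q_k^{-1}D_k^m(\hat\mu^1-m,\dots,\hat\mu^k-m)$.
>
> **Batch**$(t,\hat\mu)$
> 1. Set $\hat u^0=\mathrm{Field}(t,\hat\mu)$.
> 2. Draw $k\sim q$, and set $\hat u^i=\mathrm{Field}(t,\mathrm{Measure}(t))$ for $i=1,\dots,k$.
> 3. For $j=1,\dots,b$, draw $Y_j,Y_j^0,\dots,Y_j^k$ independently from $\nu$.
> 4. Set $A_j=\hat u^0(Y_j^0)-\hat u^0(Y_j)$.
> 5. Set $B_j=0$ if $k=0$, and $B_j=\frac1{q_kk!}\prod_{i=1}^k\big(\hat u^i(Y_j^i)-\hat u^i(Y_j)\big)$ otherwise.
> 6. Return $(Y_j,A_j,B_j)_{j\le b}$.
>
> **Measure**$(t)$
> 1. If $t=0$, return $m$.
> 2. Set $\hat\mu=\mathrm{Measure}(t-1)$ and $(Y_j,A_j,B_j)_{j\le b}=\mathrm{Batch}(t-1,\hat\mu)$.
> 3. Return $\hat\mu+\frac\eta b\sum_{j=1}^b\big[(1+B_j)(\delta_{Y_j}-\hat\mu)+A_j(\delta_{Y_j}-m)\big]$.

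**Remark 1.** A step starts at most $1/T$ additional copies on average. The whole recursion tree therefore has expected size $O(T)$. The price is a weight of order $T$ on the nonlinear terms. These terms are quadratic in the distance to the snapshot, so an accuracy that is inverse polynomial in $T$ and the condition number pays for this weight.

### 3.3 From signed particles to a sample

Given $Y_1$, the weight $1+A_1+B_1$ has mean $e^{\nu u_t-u_t(Y_1)}$, and it lies in $[0,2]$ with high probability. It can therefore drive a rejection step.

> **Algorithm 2: the BFP sampler.** Repeat the following trial at most $3p$ times.
> 1. Set $(Y_j,A_j,B_j)_{j\le b}=\mathrm{Batch}(T,\mathrm{Measure}(T))$.
> 2. With probability $(1+A_1+B_1)/2$, clipped to $[0,1]$, output $Y_1$ and stop.
>
> If no trial succeeds, output $0$.

## 4 Convergence Analysis

We first analyze BFP under assumptions that cover both models. They involve a family $\mathcal H$ of 1-Lipschitz functions that vanish at the origin, and numbers $\kappa\ge2$ and $H,R\ge1$. For a signed measure $\sigma$ of mass zero and a $C^1$ function $f$, define
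$$\|\sigma\|=\sup_{h\in\mathcal H}|\sigma h|,\qquad [f]=\sup_x\frac{|\nabla f(x)|}{\omega(x)},\qquad\omega(x)=\max\{1,|x|/R\}.$$

**Assumption 1.**
- The measure $\pi=\nu_\pi$ satisfies $\mathrm{LSI}(1)$ and $\int|x|^2d\pi\le R^2$.
- For each $\rho\in(0,\frac12]$ there is a set $\mathcal H_\rho$ of at most $\rho^{-H}$ 1-Lipschitz functions such that every $h\in\mathcal H$ has some $h'\in\mathcal H_\rho$ with $|h(y)-h'(y)|\le\rho(1+|y|)$ for all $y$.

**Assumption 2.** For all $m\in\mathcal P_2$ and $k\ge1$,
$$[D_k^m(\sigma_1,\dots,\sigma_k)]\le\kappa^k\|\sigma_1\|\cdots\|\sigma_k\| .$$
If $\mu\in\mathcal P_2$ and $\|\mu-m\|\le1/(2\kappa)$, then (1) holds and $[D_1^\mu\sigma-D_1^m\sigma]\le\kappa^2\|\mu-m\|\,\|\sigma\|$.

**Assumption 3.** On the space $L^2_0(\pi)$ of centered functions, let $Kf$ be the centered version of $D_1^\pi(f\pi)$. The operator $K$ is self-adjoint and $I+K\succeq\kappa^{-1}I$.

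**Remark 2.** (i) The LSI constant is normalized by the choice of the unit of length. (ii) Assumption 2 concerns smoothness in the measure and asks for no higher derivatives in $x$. (iii) The operator $I+K$ is the Hessian of the free energy at $\pi$. Assumption 3 says that this Hessian is nondegenerate, and it allows $\|K\|\gg1$.

Fix $\varepsilon\in(0,\frac12)$ and a large absolute constant $C_0$. The parameters are
$$p=\Big\lceil C_0\log\frac{\kappa HR}{\varepsilon}\Big\rceil,\qquad\Lambda=\kappa p,\qquad\eta=\frac1{6\kappa},\qquad T=\lceil24\kappa^2p\rceil,\qquad b=\lceil H\Lambda^{25}\rceil .$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. If the snapshot satisfies $\|m-\pi\|\le\Lambda^{-13}$, then the law of the output of Algorithm 2 is within $\varepsilon/2$ of $\pi$ in total variation. For every snapshot, the expected number of draws from $\nu$ and of evaluations of fields $\hat u^i$ is $O(pTb)=O(H\Lambda^{28})$.*

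In the next three theorems, $C$ and $c$ are absolute constants.

**Theorem 2.** *In the pairwise model, one can sample within total variation $\varepsilon$ of $\pi$ with an expected number of queries at most*
$$C\,d^{3}\,(\beta/\alpha)^{C}\log^{C}(2d/\varepsilon).$$
*Once the snapshot is computed, each further sample obeys the same bound with $d^{5/2}$ in place of $d^3$.*

**Theorem 3.** *In the network model, one can sample within total variation $\varepsilon$ of $\pi$ with an expected number of queries at most*
$$C\sqrt d\,(\beta/\alpha)^{C}\log^{C}(2dN/\varepsilon).$$

**Theorem 4.** *Consider the network energy with $N=1$, $\lambda=1$ and the squared hinge loss $\ell(z)=\frac12\max\{z,0\}^2$. Let $\varepsilon\le c$ and $d\ge2\log_2(1/\varepsilon)+2$. Suppose that a randomized algorithm samples within total variation $\varepsilon$ of $\pi$ for every smooth $h$ with $|h|,|\nabla h|,\|\nabla^2h\|_{\rm op}\le1$. Then for some such $h$ its expected number of queries is at least*
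$$\frac{c}{\varepsilon\log^6(1/\varepsilon)} .$$

Theorem 1 upgrades a snapshot of accuracy $1/\mathrm{poly}(\kappa,p)$ to a sampler of accuracy $\varepsilon$. A particle method with polynomial dependence on its own accuracy is therefore cheap enough to supply the snapshot. In the pairwise model, the total number of particles falls from the $\sqrt d/\varepsilon$ or $d/\varepsilon^2$ of [16] to $d\,\mathrm{polylog}(d/\varepsilon)$ at a fixed condition number.

**Remark 3.** The energies in Theorem 4 are convex, $\nabla U_\mu(x)$ is Lipschitz in $(x,\mu)$, and every $\nu_\mu$ satisfies $\mathrm{LSI}(e^{-2})$. These are the usual hypotheses for mean-field Langevin dynamics, so those hypotheses alone do not permit high accuracy. For the same class of neurons, Theorem 3 gives a polylogarithmic cost under the squared or logistic loss.

## 5 Conclusion

We have shown that mean-field stationary distributions can be sampled at an expected cost polylogarithmic in $1/\varepsilon$, for strongly convex pairwise models and for two-layer networks with analytic losses. A single kink in the derivative of the loss can force a cost of nearly $1/\varepsilon$. Our powers of the condition number and of the logarithm are large and have not been optimized. The bounds thus improve on earlier ones when $\varepsilon$ is small, and we make no claim about practical performance. The optimal dependence on $d$ and $\beta/\alpha$ remains open.

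## A Notation used in the proofs

- The letters $C,c$ denote absolute constants that may change from line to line and do not depend on $C_0$. We take $C_0$ so large that $\Lambda$ exceeds any such constant when needed, and that
$$T\le\Lambda^2,\qquad R\lceil H\Lambda^{30}\rceil\le e^p,\qquad e^{-p}\le\varepsilon/10 .$$
- We write $\bar f=f-\pi f$, and $\pi_v$ for the probability measure proportional to $e^{-v}\pi$. Thus $\nu_\mu=\pi_v$ with $v=U_\mu-U_\pi$.
- A subscript $(p)$ denotes an $L^p$ norm over the randomness. For example, $\|\sigma\|_{(p)}=(\mathbb E\|\sigma\|^p)^{1/p}$ and $[f]_{(p)}=(\mathbb E[f]^p)^{1/p}$.
- Signed measures have finite second moments. Those of mass zero are viewed as elements of the Banach space obtained from $\|\cdot\|$ by quotient and completion. The map $y\mapsto\delta_y-\pi$ is 1-Lipschitz into this space, and expectations of random measures are Bochner integrals there. The maps $D_k^m$ extend to it by continuity.

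Summing a geometric series in Assumption 2 gives, whenever $\|\mu-m\|\le1/(2\kappa)$,
$$[U_\mu-U_m]\le2\kappa\|\mu-m\|,\qquad[U_\mu-U_m-D_1^m(\mu-m)]\le2\kappa^2\|\mu-m\|^2 .\tag{4}$$

## B Known guarantees used in the proofs

**Fact 1** ([4, 1]). A measure with a 1-strongly convex potential satisfies $\mathrm{LSI}(1)$. If $\nu$ satisfies $\mathrm{LSI}(1)$, then:

- $\mathrm{Var}_\nu f\le\int|\nabla f|^2d\nu$;
- $\|f-\nu f\|_{L^r(\nu)}\le C\sqrt r\,\|\nabla f\|_{L^r(\nu)}$ for $r\ge2$;
- $\nu(f\ge\nu f+t)\le e^{-t^2/2}$ for 1-Lipschitz $f$ and $t\ge0$;
- $\mathcal W_2^2(\mu,\nu)\le\int|\nabla\log\frac{d\mu}{d\nu}|^2d\mu$, where $\mathcal W_2$ is the 2-Wasserstein distance.

**Fact 2** ([13, 2]). Let $\nu\propto e^{-U}$ on $\mathbb R^D$ satisfy $\mathrm{LSI}(1)$. Suppose $\nabla U$ is $L$-Lipschitz and $|\nabla U(0)|\le G$, with $L,G\ge1$. Then one can sample within total variation $\delta$ of $\nu$ with $L\sqrt D\,\mathrm{polylog}(LDG/\delta)$ expected evaluations of $(U,\nabla U)$.

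The cited bounds depend logarithmically on the initial KL divergence. For a standard Gaussian start, the LSI bounds that divergence by $C(G^2+L^2D)$.

**Fact 3** ([27, 4]). Let $\pi\propto e^{-U}$, with $U\in C^2$, satisfy a Poincaré inequality. The operator $\mathcal L=\Delta-\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$, so $\mathcal L(C_c^\infty)$ is dense in $L_0^2(\pi)$. For $\varphi\in C_c^\infty$,
$$\int(\mathcal L\varphi)^2d\pi=\int\big(\|\nabla^2\varphi\|_{\rm HS}^2+\nabla\varphi^\top\nabla^2U\,\nabla\varphi\big)\,d\pi .$$

## C Proofs of the theorems in Section 4

Assumptions 1–3 are in force in Sections C.1 and C.2.

### C.1 Three lemmas

**Lemma 5.** *There is $c>0$ such that the following hold whenever $[v]\le c$.*

*(a) $\|g\pi\|\le\|g\|_{L^2(\pi)}$ for $g\in L_0^2(\pi)$, and $\|\bar f\|_{L^2(\pi)}\le\sqrt2\,[f]$.*

*(b) $\|\frac{d\pi_v}{d\pi}-1\|_{L^2(\pi)}\le C[v]$ and $\|\frac{d\pi_v}{d\pi}-1+\bar v\|_{L^2(\pi)}\le C[v]^2$.*

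*(c) For $r\ge1$, $\|\bar f\|_{L^r(\pi_v)}\le Cr[f]$. If $h$ is 1-Lipschitz, then $\|\bar h\|_{L^r(\pi_v)}\le C\sqrt r$.*

*Proof.* Part (a) follows from the Poincaré inequality, since $\mathrm{Var}_\pi h\le1$ on $\mathcal H$ and $\int\omega^2d\pi\le2$.

By Fact 1, $\|\bar h\|_{L^r(\pi)}\le C\sqrt r$ for 1-Lipschitz $h$. Taking $h=|\cdot|$ gives $\|\omega\|_{L^r(\pi)}\le C\sqrt r$. A second use of Fact 1 gives $\|\bar f\|_{L^r(\pi)}\le Cr[f]$. This is (c) for $v=0$.

Consequently, using $k^k\le e^kk!$,
$$\|e^{-\bar v}-1+\bar v\|_{L^2(\pi)}\le\sum_{k\ge2}\frac{(Ck[v])^k}{k!}\le C[v]^2 .$$
In particular $1\le\pi(e^{-\bar v})\le1+C[v]^2$, and (b) follows.

Finally, (b) and Cauchy–Schwarz give $\|g\|_{L^r(\pi_v)}\le2\|g\|_{L^{2r}(\pi)}$ for every $g$. This proves (c) in general. ∎

**Lemma 6.** *Let $[v]\le c$, let $b$ be any integer with $Hp\le b\le e^p/R$, and put $\delta=\sqrt{Hp/b}+[v]$. Let $Y_j,Y_j^i$ be independent draws from $\pi_v$. For fixed $f_1,\dots,f_k$ define*
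$$P_j=\prod_{i=1}^k\big(f_i(Y_j^i)-f_i(Y_j)\big),\qquad G_k(f_1,\dots,f_k)=\frac1b\sum_{j=1}^bP_j(\delta_{Y_j}-\pi),$$
*with $P_j=1$ when $k=0$. Then*
$$\|G_0\|_{(p)}\le C\delta,\qquad\|G_1(f)+\bar f\pi\|_{(p)}\le Cp\,\delta\,[f],$$
*and for $k\ge1$,*
$$|P_1|_{(p)}+\|G_k(f_1,\dots,f_k)\|_{(p)}\le(Cpk)^k\prod_{i=1}^k[f_i].$$

*Proof.* By homogeneity assume $[f_i]=1$. Put $M=|P_1|_{(2p)}$. Then $M=1$ for $k=0$. For $k\ge1$, Hölder's inequality and Lemma 5(c) give $M\le(Cpk)^k$. We first show that
$$\|G_k-\mathbb EG_k\|_{(p)}\le CM\sqrt{Hp/b}.\tag{5}$$

Take $\rho=1/(bR)$, so that $\log|\mathcal H_\rho|\le Hp$. If $h'$ approximates $h$ as in Assumption 1, then $|(\delta_y-\pi)(h-h')|\le\rho(2+R+|y|)$. Lemma 5(c) gives $|Y_1|_{(2p)}\le R+C\sqrt p$. Replacing $\mathcal H$ by $\mathcal H_\rho$ in (5) therefore costs at most $CM\sqrt p/b$.

For the finite class, symmetrize with random signs. Conditionally on the draws, apply Khintchine's inequality with exponent $Hp$ to each function, and bound the maximum by the $\ell^{Hp}$ norm over the class. The resulting bound is
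$$\frac{C\sqrt{Hp}}b\,\Big|\max_j|P_j|\cdot\sqrt S\Big|_{(p)},\qquad S=\max_{h\in\mathcal H_\rho}\sum_{j=1}^b\bar h(Y_j)^2 .$$
We have $|\max_j|P_j||_{(2p)}\le b^{1/(2p)}M\le2M$. By Lemma 5(c), $\mathbb Ee^{c\bar h(Y_1)^2}\le2$. Hence $\mathbb Ee^{cS}\le e^{Hp}2^b$, and $|S|_{(p)}\le C(b+Hp+p)\le Cb$. Cauchy–Schwarz now gives (5).

It remains to bound the means.

- For $k=0$, $\|\mathbb EG_0\|=\|\pi_v-\pi\|\le C[v]$ by Lemma 5(a,b).
- For $k=1$ and $h\in\mathcal H$,
$$(\mathbb EG_1(f)+\bar f\pi)h=\mathrm{Cov}_\pi(f,h)-\mathrm{Cov}_{\pi_v}(f,h)=(\pi-\pi_v)(\bar f\bar h)+\pi_v\bar f\cdot\pi_v\bar h .$$
By Lemma 5(b,c), this is at most $C[v]$ in absolute value.
- For every $k$, $\|\mathbb EG_k\|\le CM$ by Cauchy–Schwarz.

Together with (5), these prove the lemma. ∎

The linearization at $\pi$ of a fictitious play step of size $s$ is
$$\Gamma_s\sigma=(1-s)\sigma-s\,\overline{D_1^\pi\sigma}\;\pi .$$
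It need not contract $\|\cdot\|$, but it contracts an equivalent norm.

**Lemma 7.** *Let $\|\sigma\|_*=\|\overline{D_1^\pi\sigma}\|_{L^2(\pi)}+\frac1{2\kappa}\|\sigma\|$. Then*
$$\frac1{2\kappa}\|\sigma\|\le\|\sigma\|_*\le2\kappa\|\sigma\|,$$
*and for $0\le s\le1/(3\kappa)$,*
$$\|\Gamma_s\sigma\|_*\le\Big(1-\frac s{2\kappa}\Big)\|\sigma\|_* .$$

*Proof.* Lemma 5(a) and Assumption 2 give the equivalence of the norms, and also $\|K\|\le\sqrt2\kappa$. So the spectrum of $I+K$ lies in $[1/\kappa,3\kappa]$.

Let $f=\overline{D_1^\pi\sigma}$. Then $\overline{D_1^\pi\Gamma_s\sigma}=f-s(I+K)f$, whose $L^2(\pi)$ norm is at most $(1-s/\kappa)\|f\|_{L^2(\pi)}$. By Lemma 5(a), $\|\Gamma_s\sigma\|\le(1-s)\|\sigma\|+s\|f\|_{L^2(\pi)}$. Divide the second bound by $2\kappa$ and add it to the first. ∎

### C.2 Proof of Theorem 1

In the next three propositions we assume $\|m-\pi\|\le\Lambda^{-13}$. The first concerns the deterministic iteration (3).

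**Proposition 8.** *For all $t$, $\mu_t\in\mathcal P_2$, $\|\mu_t-m\|\le5\Lambda^{-11}$ and $1\le Z_t\le2$. Moreover, $\mathrm{TV}(\nu_{\mu_T},\pi)\le e^{-p}$.*

*Proof.* Let $\sigma_t=\mu_t-\pi$. Assume inductively that $\mu_t\in\mathcal P_2$ and $\|\sigma_t\|_*\le\|\sigma_0\|_*$. Then $\|\sigma_t\|\le4\kappa^2\Lambda^{-13}\le4\Lambda^{-11}$, which gives the bound on $\|\mu_t-m\|$. By (4), $[u_t]\le10\Lambda^{-10}$.

Jensen's inequality gives $Z_t\ge1$. Expanding the exponential and applying Lemma 5(c) to $\nu$ gives $Z_t\le2$. Hence $s_t=\eta Z_t\in[\eta,1/(3\kappa)]$, and $\mu_{t+1}$ is a mixture of $\mu_t$ and $\nu_{\mu_t}$. It lies in $\mathcal P_2$ by Lemma 5(c).

Write
$$\sigma_{t+1}=\Gamma_{s_t}\sigma_t+s_t\zeta_t,\qquad\zeta_t=\nu_{\mu_t}-\pi+\overline{D_1^\pi\sigma_t}\;\pi .$$
Apply (4) around $\pi$, and Lemma 5(a,b) with $v=U_{\mu_t}-U_\pi$. This yields $\|\zeta_t\|\le C\kappa^2\|\sigma_t\|^2$. Therefore
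$$\|\zeta_t\|_*\le C\kappa^4\|\sigma_t\|\,\|\sigma_t\|_*\le\frac1{4\kappa}\|\sigma_t\|_* .$$
Lemma 7 now gives $\|\sigma_{t+1}\|_*\le(1-\frac1{24\kappa^2})\|\sigma_t\|_*$, which closes the induction.

Thus $\|\sigma_T\|\le4\Lambda^{-11}e^{-p}$. By (4) and Lemma 5(b), $\mathrm{TV}(\nu_{\mu_T},\pi)\le C\kappa\|\sigma_T\|\le e^{-p}$. ∎

Next we show that the random iterates stay near $\pi$ in spite of the large weights.

**Proposition 9.** *For $t\le T$, the output $\hat\mu_t$ of $\mathrm{Measure}(t)$ satisfies $\|\hat\mu_t-\pi\|_{(p)}\le\Lambda^{-8}$. The output of $\mathrm{Batch}(t,\hat\mu_t)$ satisfies $|A_1+B_1|_{(p)}\le1/e$.*

*Proof.* Let $\hat\sigma_t=\hat\mu_t-\pi$. The first claim holds at $t=0$. Assume that it holds up to time $t$. It then also holds for every independent copy of $\hat\mu_t$.

*Step 1: fields.* Let $\hat u=\mathrm{Field}(t,\hat\mu_t)$. Condition on its index $k$. The $L^p$ norm of a product of independent factors is the product of their norms. So the nonlinear term of $\hat u$ has $[\cdot]_{(p)}$-norm at most
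$$\sup_{k\ge2}8T\,2^k(2\kappa\Lambda^{-8})^k\le C\Lambda^{-12}.$$
For the linear term,
$$D_1^m(\hat\mu_t-m)-D_1^\pi\hat\sigma_t=(D_1^m-D_1^\pi)(\hat\mu_t-m)+D_1^\pi(\pi-m).$$
Assumption 2 therefore gives
$$[\hat u-D_1^\pi\hat\sigma_t]_{(p)}\le C\Lambda^{-12},\qquad[\hat u]_{(p)}\le2\kappa\Lambda^{-8}.\tag{6}$$

*Step 2: one update.* By (4), $\nu=\pi_v$ with $[v]\le2\Lambda^{-12}$. So Lemma 6 applies with $\delta\le3\Lambda^{-12}$, conditionally on the fields. The update can be written as
$$\hat\sigma_{t+1}=\Gamma_\eta\hat\sigma_t+\eta\,(G_0+\xi+\xi'),$$
where
$$\xi=\big(G_1(\hat u^0)+\overline{\hat u^0}\,\pi\big)+\overline{\big(D_1^\pi\hat\sigma_t-\hat u^0\big)}\,\pi+\Big(\frac1b\sum_jA_j\Big)(\pi-m),$$
$$\xi'=\frac{\mathbf 1\{k\ge2\}}{q_kk!}\,G_k(\hat u^1,\dots,\hat u^k)-\Big(\frac1b\sum_jB_j\Big)\hat\sigma_t .$$
Lemma 6, Lemma 5(a) and (6) give $\|G_0\|_{(p)}+\|\xi\|_{(p)}\le C\Lambda^{-12}$.

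Given $k$, the fields $\hat u^1,\dots,\hat u^k$ are independent of each other, and the $B_j$ are independent of $\hat\sigma_t$. Hence Lemma 6 and (6) give
$$|B_1|_{(p)}+\|\xi'\|_{(p)}\le\sup_{k\ge2}\frac{8T\,2^k}{k!}(Cpk)^k(2\kappa\Lambda^{-8})^k\le\sup_{k\ge2}8T(C\Lambda^{-7})^k\le C\Lambda^{-12}.$$
Also $|A_1|_{(p)}\le Cp\kappa\Lambda^{-8}=C\Lambda^{-7}$. This proves the second claim at time $t$.

*Step 3: accumulation.* Put $x_t=(\mathbb E\|\hat\sigma_t\|_*^p)^{1/p}$. By Lemma 7 and Minkowski's inequality, for every $t'\le t$,
$$x_{t'+1}\le\Big(1-\frac\eta{2\kappa}\Big)x_{t'}+C\eta\kappa\Lambda^{-12}.$$
Since $x_0\le2\kappa\Lambda^{-13}$, we get $x_{t+1}\le C\kappa^2\Lambda^{-12}$. Thus $\|\hat\sigma_{t+1}\|_{(p)}\le C\kappa^3\Lambda^{-12}\le\Lambda^{-8}$. ∎

**Proposition 10.** *For $t\le T$ we have $\mathbb E(\hat\mu_t-m)=\mu_t-m$. The output of $\mathrm{Batch}(t,\hat\mu_t)$ satisfies*
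$$\mathbb E(1+A_j+B_j\mid Y_j)=e^{\nu u_t-u_t(Y_j)} .$$

*Proof.* The bounds in the preceding proof show that all variables below are integrable, which justifies the exchanges of sums and expectations. The first claim is trivial at $t=0$. Assume it at time $t$.

Since $D_k^m$ is bounded and multilinear and its arguments are independent, every field $\hat u$ at time $t$ satisfies, for fixed $y,y'$,
$$\mathbb E\big(\hat u(y')-\hat u(y)\big)=u_t(y')-u_t(y).$$
Here we used (1), which applies by Proposition 8.

Put $g=\nu u_t-u_t$. Then $\mathbb E(A_j\mid Y_j)=g(Y_j)$. Given $k$ and $Y_j$, the factors of $B_j$ are independent, and each has mean $g(Y_j)$. So $\mathbb E(B_j\mid Y_j)=\sum_{k\ge2}g(Y_j)^k/k!$. This proves the second claim at time $t$.

The pair $(Y_j,B_j)$ is independent of $\hat\mu_t$, so
$$\mathbb E\big((1+B_j)(\delta_{Y_j}-\hat\mu_t)\big)=\int(e^{g(y)}-g(y))(\delta_y-\mu_t)\,\nu(dy).$$
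Since $\nu g=0$,
$$\mathbb E\big(A_j(\delta_{Y_j}-m)\big)=\int g(y)(\delta_y-m)\,\nu(dy)=\int g(y)(\delta_y-\mu_t)\,\nu(dy).$$
Adding the two identities gives (3), and hence the first claim at time $t+1$. ∎

**Proof of Theorem 1.** *Accuracy.* In one trial, let $w=1+A_1+B_1$, and let $w^\circ$ be $w$ clipped to $[0,2]$. By Proposition 9,
$$\mathbb E|w-w^\circ|=\mathbb E(|w-1|-1)_+\le\mathbb E|w-1|^p\le e^{-p}.$$
By Proposition 10, the function $\psi(y)=\mathbb E(w^\circ\mid Y_1=y)$ is therefore within $e^{-p}$ of $e^{\nu u_T-u_T}$ in $L^1(\nu)$.

An accepted point has law proportional to $\psi\nu$, while $e^{\nu u_T-u_T}\nu=Z_T\nu_{\mu_T}$ with $Z_T\ge1$. So that law is within $e^{-p}$ of $\nu_{\mu_T}$ in total variation. A trial succeeds with probability at least $(1-e^{-p})/2\ge1/3$, so all $3p$ trials fail with probability at most $e^{-p}$. With Proposition 8, the total error is at most $3e^{-p}\le\varepsilon/2$.

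*Cost.* The mean of $q$ is $\bar q=3/(16T)$. A call of Batch, together with its calls of Field, directly starts $\bar q+\bar q(1+\bar q)\le1/T$ calls of Measure on average. Outside those calls, it makes $O(b)$ draws and field evaluations on average. The expected cost $c_t$ of $\mathrm{Measure}(t)$ thus satisfies
$$c_0=0,\qquad c_{t+1}\le(1+1/T)c_t+Cb .$$
One trial costs $c_{T+1}\le CTb$, and there are at most $3p$ trials. This count does not depend on the snapshot or on the values drawn. ∎

In the next two proofs, exact draws are replaced by the sampler of Fact 2. If the expected number of draws is at most $M$, we run it with $\delta=\varepsilon/(4M)$. Coupling the draws one at a time shows that this changes the law of the output by at most $\varepsilon/4$. In both proofs the snapshot fails with probability at most $e^{-p}\le\varepsilon/10$. The total error is then below $\varepsilon$.

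### C.3 Proof of Theorem 2

Rescale space so that $\alpha=1$. This replaces $\beta$ by $\beta/\alpha\ge1$. Take $\kappa=2\beta$, $R=\sqrt d$ and
$$\mathcal H=\big\{\,y\mapsto\beta^{-1}z\cdot(\nabla W(x-y)-\nabla W(x))\ :\ x,z\in\mathbb R^d,\ |z|\le1/\omega(x)\big\}.$$

*Assumption 1.* Every $U_\mu$ is 1-strongly convex and $2\beta$-smooth, so $\pi$ satisfies $\mathrm{LSI}(1)$. Integration by parts and the evenness of $W$ give
$$d=\int x\cdot\nabla V\,d\pi+\frac12\iint(x-y)\cdot\nabla W(x-y)\,d\pi\,d\pi\ \ge\ \big((1+a)-a\big)\int|x|^2d\pi .$$

For the covering, a function with $|x|>R/\rho$ is bounded by $\rho|y|$ and is approximated by $0$. Otherwise, replace $x$ by a point of a $\rho/2$-net of the ball of radius $R/\rho$, and $z$ by a point of a $\rho$-net of the unit ball. This changes the function by at most $\rho(1+|y|)$. Counting the nets shows that $H=Cd\log(2d)$ works, and we take $H\ge d$.

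*Assumption 2.* We have $[W*\sigma]=\beta\|\sigma\|$. The map $D_1^m$ does not depend on $m$, and the higher terms vanish.

*Assumption 3.* The operator $K$ is self-adjoint because $W$ is even. Let $f=\mathcal L\varphi$ with $\varphi\in C_c^\infty$, so that $f\pi=\operatorname{div}(\pi\nabla\varphi)$. Two integrations by parts give
$$\langle f,Kf\rangle=-\iint\nabla\varphi(x)^\top\nabla^2W(x-y)\nabla\varphi(y)\,d\pi\,d\pi .$$
Put $I_1=\int|\nabla\varphi|^2d\pi$, $I_2=\int\|\nabla^2\varphi\|_{\rm HS}^2d\pi$ and $\chi(x,y)=\nabla\varphi(x)-\nabla\varphi(y)$. Adding the identity in Fact 3 yields
$$\langle f,(I+K)f\rangle=I_2+\int\nabla\varphi^\top\nabla^2V\,\nabla\varphi\,d\pi+\frac12\iint\chi^\top\nabla^2W(x-y)\,\chi\,d\pi\,d\pi\ \ge\ I_2+I_1,$$
because $\frac12\iint|\chi|^2d\pi\,d\pi\le I_1$. Fact 3 also gives $\|f\|_{L^2(\pi)}^2\le I_2+2\beta I_1$. Hence $\langle f,(I+K)f\rangle\ge\|f\|^2_{L^2(\pi)}/(2\beta)$ on a dense subspace. Since $K$ is bounded, this holds on all of $L_0^2(\pi)$.

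*The snapshot.* As in [18, 28, 16], we view $n$ particles as one vector whose drift inherits strong convexity and smoothness. Let $n=\lceil H\Lambda^{30}\rceil$ and
$$\Pi_n(d\mathbf x)\propto\exp\Big(-\sum_iV(x_i)-\frac1{2n}\sum_{i,j}W(x_i-x_j)\Big)d\mathbf x .$$
Since $\frac1{2n}\sum_{i,j}|v_i-v_j|^2\le\sum_i|v_i|^2$, this potential is 1-strongly convex and $2\beta$-smooth on $\mathbb R^{nd}$. Its gradient vanishes at $0$. By Fact 1,
$$\mathcal W_2^2(\pi^{\otimes n},\Pi_n)\le\sum_i\mathbb E_{\pi^{\otimes n}}\Big|\frac1n\sum_j\big(\nabla W(x_i-x_j)-\nabla W*\pi(x_i)\big)\Big|^2\le2\beta^2d .$$
Indeed, given $x_i$, the terms with $j\ne i$ are independent and centered, and each of the $n$ terms has second moment at most $2\beta^2d$.

The function $\Phi(\mathbf x)=\|\frac1n\sum_i\delta_{x_i}-\pi\|$ is $n^{-1/2}$-Lipschitz. By Lemma 6 with $v=0$ and batch size $n$, its mean under $\pi^{\otimes n}$ is at most $C\sqrt{Hp/n}$. By the transport bound and concentration under $\Pi_n$, with probability at least $1-e^{-p}$,
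$$\Phi\le\frac{C\sqrt{Hp}+\beta\sqrt{2d}+\sqrt{2p}}{\sqrt n}\le\Lambda^{-13}.$$
We let $m$ be the empirical measure of one draw from $\Pi_n$.

*Cost.* We suppress powers of $\beta$ and of $\log(2d/\varepsilon)$, so that $n$ and $pTb$ are $\tilde O(d)$.

- By Fact 2, the snapshot needs $\tilde O(\sqrt{nd})$ evaluations of the $n$-particle potential, each costing $O(n^2)$ queries. This gives $\tilde O(d^3)$.
- A successful snapshot has $|\nabla U_m(0)|\le2\beta\sqrt d$. We check this inequality and output $0$ if it fails. A draw from $\nu$ then costs $\tilde O(n\sqrt d)$ queries, so all draws cost $\tilde O(d^{5/2})$.
- Each $\hat\mu_t$ has at most $n+Tb$ atoms, so all field evaluations cost $\tilde O(d^2)$.

Further samples reuse the snapshot and incur only the last two costs. ∎

### C.4 Proof of Theorem 3

Rescale space so that $\alpha=1$. The conditions of Section 2.3 then hold with $\beta/\alpha$ in place of $\beta$. Take
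$$\mathcal H=\{(h_i-h_i(0))/\beta\}_{i\le N},\qquad H=1+\log_2N,\qquad\kappa=2\beta^3,\qquad R=2\beta^3\sqrt d .$$

*The assumptions.* Integration by parts gives $d\ge\lambda\int|x|^2d\pi-\beta^2\int|x|\,d\pi$. This implies the moment bound in Assumption 1, and we may take $\mathcal H_\rho=\mathcal H$.

By (2), $[D_k^m(\sigma_1,\dots,\sigma_k)]\le\beta^{2k+1}\prod_j\|\sigma_j\|$. The bound $|\ell_i'''|\le2\beta^2$ gives $[D_1^\mu\sigma-D_1^m\sigma]\le2\beta^5\|\mu-m\|\|\sigma\|$. If $\|\mu-m\|\le1/(2\kappa)$, then $\beta|(\mu-m)h_i|\le1/2$, so the Taylor remainders of $\ell_i'$ tend to zero and (1) holds. This verifies Assumption 2.

Finally, $Kf=\frac1N\sum_i\ell_i''(\pi h_i)\langle f,\bar h_i\rangle\bar h_i$ is self-adjoint and positive semidefinite. This gives Assumption 3.

*The snapshot.* We use fictitious play with particles [10, 23] and the standard Frank–Wolfe analysis. Let
$$\gamma=\mathcal N(0,I/\lambda),\qquad\tau=\Lambda^{-26}/25,\qquad S=\lceil\tau^{-1}\log(1/\tau)\rceil,\qquad n=\lceil2\tau^{-2}(p+\log(2N(S+1)))\rceil .$$
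Let $m_0$ be the empirical measure of $n$ draws from $\gamma$. Set $m_{s+1}=(1-\tau)m_s+\tau\hat\nu_s$, where $\hat\nu_s$ is the empirical measure of $n$ draws from $\nu_{m_s}$. The snapshot is $m=m_S$.

For the analysis, define $\rho_0=\gamma$ and $\rho_{s+1}=(1-\tau)\rho_s+\tau\nu_{m_s}$. By Hoeffding's inequality, with probability at least $1-e^{-p}$ every batch average of every $h_i$ is within $\tau$ of its conditional mean. On this event $|(m_s-\rho_s)h_i|\le\tau$ for all $s$ and $i$.

Put
$$\mathcal R(\rho)=\frac1N\sum_i\ell_i(\rho h_i),\qquad g_\rho=\frac1N\sum_i\ell_i'(\rho h_i)h_i,\qquad\mathcal E(\rho)=\mathcal R(\rho)+\mathrm{KL}(\rho\|\gamma).$$
Smoothness of the losses and convexity of KL give
$$\mathcal E(\rho_{s+1})\le\mathcal R(\rho_s)+\tau(\nu_{m_s}-\rho_s)g_{\rho_s}+2\beta\tau^2+(1-\tau)\mathrm{KL}(\rho_s\|\gamma)+\tau\mathrm{KL}(\nu_{m_s}\|\gamma).$$
The measure $\nu_{m_s}$ minimizes $\rho\mapsto\rho g_{m_s}+\mathrm{KL}(\rho\|\gamma)$, and $\|g_{m_s}-g_{\rho_s}\|_\infty\le\beta\tau$. Hence
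$$\nu_{m_s}g_{\rho_s}+\mathrm{KL}(\nu_{m_s}\|\gamma)\le\pi g_{\rho_s}+\mathrm{KL}(\pi\|\gamma)+2\beta\tau .$$
By convexity, $(\pi-\rho_s)g_{\rho_s}\le\mathcal R(\pi)-\mathcal R(\rho_s)$. So the gap $\Delta_s=\mathcal E(\rho_s)-\mathcal E(\pi)$ satisfies
$$\Delta_{s+1}\le(1-\tau)\Delta_s+4\beta\tau^2 .$$
Since $\Delta_0\le2\beta$, we get $\Delta_S\le6\beta\tau$. Convexity of $\mathcal R$ at $\pi$ and the identity $\pi\propto e^{-g_\pi}\gamma$ give $\mathrm{KL}(\rho_S\|\pi)\le\Delta_S$. By Pinsker's inequality,
$$\|m-\pi\|\le\beta^{-1}\big(\tau+\sqrt{12\beta\tau}\big)\le5\sqrt\tau=\Lambda^{-13}.$$

*Cost.* The snapshot and Algorithm 2 together make $H\Lambda^{O(1)}$ draws in expectation. Each comes from a measure satisfying $\mathrm{LSI}(1)$, whose potential is $2\beta^2$-smooth and has gradient of norm at most $\beta^2$ at the origin. We store $(h_i(y))_{i\le N}$ for every drawn point $y$. Then the fields need no further queries, and evaluating a potential takes one query. By Fact 2, each draw costs $\tilde O(\sqrt d)$ queries. ∎

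### C.5 Proof of Theorem 4

We hide many signs in $h$ and place the kink of $\ell'$ where their average is zero. The argument is in the spirit of the regularity constraints on Bernoulli factories [21].

*The instances.* Let $J=\lceil2\log_2(1/\varepsilon)\rceil$, and call the first $J+1$ coordinates $x_0,\dots,x_J$. Fix a smooth even function $\phi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $[-\frac12,\frac12]$. Assign a sign $z_O\in\{\pm1\}$ to each orthant $O$ of $\mathbb R^J$, and set
$$h(x)=\tfrac12\sin x_0+a\,z_{O(x_1,\dots,x_J)}\prod_{i=1}^J\phi(Jx_i),\qquad a=c/J^3 .$$
This function is smooth and satisfies the required bounds when $c$ is small. A query reveals at most one sign, and we give that sign to the algorithm.

*The target.* Let $\gamma$ be the standard Gaussian, $\gamma_\theta\propto e^{-\theta h}\gamma$ and $M(\theta)=\gamma_\theta h$. Then $\pi=\gamma_{\theta_*}$, where $\theta_*=M(\theta_*)_+$. We have $-1\le M'\le0$. Also $M(0)=aw\bar z$, where $\bar z$ is the average sign and $w=\int\prod_i\phi(Jx_i)\,d\gamma\in[\frac12,1]$. It follows that
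$$a\bar z_+/4\le\theta_*\le a\bar z_+ .$$
Under $\gamma_\theta$, the coordinate $x_0$ is independent of the others. So $g(\theta)=-\int\sin x_0\,d\gamma_\theta$ does not depend on the signs. It satisfies $g(0)=0$ and $c\le g'\le1$ on $[0,1]$.

*A large second difference.* Draw the signs independently with mean $t$. Let $X$ be the output of the algorithm and $f(t)=\mathbb E_t(-\sin X_0)$. Accuracy implies $|f(t)-\mathbb E_tg(\theta_*)|\le2\varepsilon$. We have $\mathbb E_0|\bar z|\le2^{-J/2}\le\varepsilon$, and $\mathbb E_t\bar z_+\ge t$. For $t>0$ this gives
$$f(t)\ge cat-2\varepsilon,\qquad f(-t)\ge-2\varepsilon,\qquad f(0)\le3\varepsilon .$$
Choose $t=C\varepsilon/a$, which is at most $1/2$ for small $\varepsilon$. Then
$$f(t)+f(-t)-2f(0)\ge\varepsilon.\tag{7}$$

*Few queries give a small second difference.* Let $Q$ be the number of distinct signs revealed. The likelihood ratios of the transcript under means $\pm t$, relative to mean $0$, are $L_\pm=\prod(1\pm tz_O)$, where the product is over the revealed signs. Since $Q\le2^J$, we have $\mathbb E_0L_\pm=1$. Moreover,
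$$L_++L_-\ge2\sqrt{L_+L_-}=2(1-t^2)^{Q/2}\ge2-2Qt^2 .$$
The variable $L_++L_--2$ has mean zero, so its $L^1$ norm is twice the mean of its negative part. Therefore
$$f(t)+f(-t)-2f(0)\le\mathbb E_0|L_++L_--2|\le4t^2\,\mathbb E_0Q .$$
Together with (7), this gives $\mathbb E_0Q\ge\varepsilon/(4t^2)\ge c/(\varepsilon J^6)$. Some choice of signs attains at least this average. ∎

## D Comparison with the finite-particle approximation

The bias of the $n$-particle system is already present in the simplest pairwise model, as Gaussian examples in [17, 16] also show. Take $d=1$ and $V(x)=W(x)=x^2/2$. Then $\pi=\mathcal N(0,\frac12)$, while $\Pi_n$ has precision matrix $2I-\frac1n\mathbf 1\mathbf 1^\top$. One particle of $\Pi_n$ has law $\mathcal N(0,\frac12+\frac1{2n})$, which is at total variation distance $\Theta(1/n)$ from $\pi$.

A method that returns one particle of $\Pi_n$ therefore needs $n=\Omega(1/\varepsilon)$, even if it samples $\Pi_n$ exactly. BFP uses $\Pi_n$ only to choose the point of expansion. By Propositions 8 and 10, the error of that choice is removed geometrically, and the finite batches introduce no bias into the iteration.
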